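\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\head}[1]{\vspace{0.3em}\noindent\textbf{#1}}

\begin{document}
\title{The Value of QoS Differentiation in Cloud Pricing:\\ A Worst-Case Analysis of Menu Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In the architecture of Wu and De Pellegrini, a cloud provider with fixed capacity sells several service level agreements (SLAs), and a longer delay lets a server run at a higher utilization. Comparing this architecture with on-demand service mixes the gain from offering a choice with the gain from being slower. We ask what the choice alone is worth. We assume that servers are divisible and that a user's utility is a private weight times a common convex decreasing function of the delay. Let the utilization range from $e^{-T}$ to $1$, and let $\delta=T/L$. For every concave utilization curve, the worst-case revenue ratio between an unlimited menu and the best $L$ SLAs is $(1+o(1))\,\delta/\ln\delta$ as $\delta\to\infty$. For a family of curves that includes random dispatching, and $T\ge2$, the ratio is $1+\Theta(\delta^2)$ for bounded $\delta$. The second rate is attained by an explicit list of delays that ignores the market, together with one delay fitted to it. Without that one delay, every list loses a fraction $\Omega(\min\{1,\delta\})$ in some market. In the four experiments tabulated by Wu and De Pellegrini, a single SLA earns over 97\% of the revenue of the reported menu.
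\end{abstract}}

\maketitle

\section{Introduction}

\subsection{Motivation}

A cloud service provider (CSP) that promises short waiting times may have to keep its servers idle most of the time. Wu and De Pellegrini \cite{WD} propose to post a menu of SLAs, each with its own delay, price and servers. They compute optimal prices and capacities for a given list of delays. With six delays, they report revenue improvements of up to 499\% over on-demand service, which offers only the shortest delay.

\head{i) Delay or differentiation.} This improvement has two sources. A slower service carries more jobs per server, even if it is the only service sold. A menu also sorts users by their willingness to pay. Only the second source is a reason to operate several subsystems. To measure it, we should compare a menu with the best single SLA, and more generally with the best $L$ SLAs.

\head{ii) The choice of delays.} Delays are written into contracts and are harder to revise than prices. A CSP would therefore like a list of delays that remains good when the users, their sensitivity to latency, or the number of servers changes.

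Both issues turn on a feature of the model in \cite{WD}: a quality of service costs nothing except capacity, and a queueing formula says how much. We ask how much revenue a short menu can lose under this formula, in the worst case over all markets.

\subsection{Main Results}

\head{(i) Model Overview} (Sections~\ref{sec.model} and~\ref{sec.goals}). We use the model of \cite{WD}, with the delays as additional decision variables and with divisible servers. Utilities have the product form $\alpha\,u(\varphi)$ used in its experiments, where $u$ is any positive, continuous, convex and decreasing function. The finite user population is arbitrary. The utilization is $e^{-T}$ at the shortest delay and tends to $1$ as the delay grows. We write $\delta=T/L$, and $\Gamma_L$ for the worst-case ratio between the revenues of an unlimited menu and of the best $L$ SLAs.

\head{(ii) Analytical Results} (Section~\ref{sec.results}). For every concave utilization curve,
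\[
\Gamma_L=(1+o(1))\,\frac{\delta}{\ln\delta}\qquad\text{as }\delta\to\infty,
\]
uniformly in $L$ (Theorem~\ref{thm.few}). Thus slowing down can multiply the throughput by nearly $e^T$, while differentiation multiplies the revenue by at most about $T/\ln T$.

The sharper results for long menus concern the curves $(\varphi/(\kappa+\varphi))^p$ with $\frac12\le p\le1$. These include the formulas used in \cite{WD} for the Random policy with exponential runtimes, for Power of Two Choices (PTC), and for Join-the-Idle-Queue (JIQ). Write the shortest delay as $\kappa/\sinh^2\tau$.
\begin{itemize}
\item The $L$ delays $\kappa/\sinh^2(j\tau/L)$, $1\le j\le L$, together with one delay fitted to the market, guarantee a fraction $\cosh^{-2p}(\tau/L)$ of the optimal revenue (Theorem~\ref{thm.ladder}).
\item For $p=1$ this fraction is optimal as $L\to\infty$ with $\tau/L$ fixed, even if $o(L)$ fitted delays are allowed (Theorem~\ref{thm.optimal}).
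\item With no fitted delay, the best list has worst-case loss $\Theta(\min\{1,\delta\})$ (Theorem~\ref{thm.fixed}). For $T\ge2$, one fitted delay brings the loss down to $O(\delta^2)$.
\item Fitting all the delays does not improve this order. For $T\ge2$ and $\epsilon\le\frac12$, the number of SLAs needed to guarantee a fraction $1-\epsilon$ is $\Theta(T/\sqrt\epsilon)$ (Corollary~\ref{cor.law}).
\end{itemize}

\head{(iii) Performance Evaluation} (Section~\ref{sec.eval}). With the policy and shortest delay of the experiments in \cite{WD}, differentiation is worth less than a factor $3.03$ in every market of our model. In the four cases tabulated there, one SLA earns over 97\% of the reported revenue.

\section{Related Works}

\head{Delay-Differentiated Cloud Pricing.} Wu, De Pellegrini and Casale \cite{WDC} optimize the SLA delays under a different utility model, and compare separated servers with priority sharing. Their benchmark is again on-demand service. McDougall and Sankaralingam \cite{MS} compare two latency tiers with the best single tier in a calibrated model of inference services, and report gains of 26--66\%. We know of no earlier worst-case comparison with the best $L$ SLAs in the architecture of \cite{WD}.

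\head{Finite Menus.} The pricing problem is a screening problem in the sense of Mussa and Rosen \cite{MR}, with a capacity constraint in place of a production cost. Anderson and Dana \cite{AD} study when offering several qualities is profitable. A loss of order $1/L^2$ is classical for a fixed, sufficiently smooth market \cite{W89,W93}. Bergemann, Yeh and Zhang \cite{BYZ} obtain this rate by quantization in a model with quadratic cost. Nazerzadeh and Randhawa \cite{NR} show that two service grades are asymptotically optimal in a large queueing system with a fixed population.

Our bounds are multiplicative and uniform over populations, utility functions and capacities. They need no regularity of the population, and they use one deterministic price list under a hard capacity constraint. They also determine the dependence on the utilization range, including the regime $L\ll T$, where the quadratic law fails.

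\head{Techniques.} The revenue formula of Section~\ref{sec.goals} restates \cite[Section 5.2]{WD} in terms of marginal revenues \cite{My}. The averaging over residues in Theorem~\ref{thm.few} is a shifting argument in the style of \cite{HM}. Our rounding uses the standard fact that a convex function on a polytope is maximized at a vertex. Liu, Ma and Xiao \cite{LMX} similarly move qualities to the breakpoints of a piecewise linear cost. The fitted delay is analogous to the rationed option that a monopolist with limited supply and nonconcave revenue adds to a posted price \cite{LM}. The square root in Theorem~\ref{thm.sqrt} is also the hard instance for piecewise linear approximation in \cite{MaSt}.

\section{System Description}\label{sec.model}

\subsection{The Service and Pricing Model}

\head{SLAs.} A delay $\varphi_0>0$ is given, the shortest that the CSP may offer. A \emph{menu} is a finite list of SLAs $(\varphi_l,\theta_l)$ with distinct expected waiting times $\varphi_l\ge\varphi_0$ and prices $\theta_l>0$. Jobs have mean runtime $1$.

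\head{Users.} There are $K$ users, with weights $\alpha_1>\dots>\alpha_K>0$ and job arrival rates $h_i>0$. We put $H_i=h_1+\dots+h_i$ and $H_0=0$.

\begin{assumption}\label{ass}
User $i$ has utility $\alpha_i u(\varphi)$, where $u$ is positive, continuous, strictly decreasing and convex on $[\varphi_0,\infty)$.
\end{assumption}

Each user picks one SLA that maximizes $\alpha_iu(\varphi_l)-\theta_l$, provided this surplus is positive. Ties may be broken by any rule. As in \cite{WD}, the choice does not depend on how many jobs are later accepted. The utility class of \cite{WD} also allows an additive term, which we discuss at the end of Section~\ref{sec.few}.

\subsection{Capacity Partition and Dispatching}

A server with expected waiting time $\varphi$ can accept jobs at rate $\Q(\varphi)$, where $\Q$ depends on the dispatching policy. One unit of workload thus needs $c(\varphi)=1/\Q(\varphi)$ servers. The CSP has $m$ servers. It accepts jobs of SLA $l$ at a rate $a_l$ no larger than the demand for that SLA, subject to $\sum_l a_lc(\varphi_l)\le m$. Its revenue is $\sum_l a_l\theta_l$.

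The following property is assumed throughout.

\begin{property}\label{p1}
On $[\varphi_0,\infty)$, the function $\Q$ is positive, continuous, strictly increasing and concave, and it tends to $1$.
\end{property}

Put $T=\ln c(\varphi_0)$. Then $c$ takes every value in $(1,e^T]$. A convex decreasing function of $\Q(\varphi)$ is convex in $\varphi$; in particular, $c$ is convex. Some results need a more specific curve.

\begin{property}\label{p2}
$\Q(\varphi)=\left(\varphi/(\kappa+\varphi)\right)^p$ for some $\kappa>0$ and $p\in[\frac12,1]$.
\end{property}

Property~\ref{p2} implies Property~\ref{p1}. For the Random policy with runtimes of finite variance, the Pollaczek--Khinchine formula is $\varphi=\kappa\lambda/(1-\lambda)$ at arrival rate $\lambda$, which gives $p=1$. The JIQ formula in \cite{WD} has the same form. The PTC formula used there, $\varphi=\lambda^2/(1-\lambda^2)$, gives $\kappa=1$ and $p=\frac12$. We take these formulas as given.

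Servers are divisible in our model. To obtain integer subsystems for $L<m$ SLAs, multiply the accepted rates by $1-L/m$ and round each subsystem up. This costs a fraction $L/m$ of the revenue.

\section{Goals and Problem Formulation}\label{sec.goals}

\subsection{Performance Metrics}

A \emph{market} consists of the users, the function $u$ and the capacity $m$. Let $R_L$ be the supremum of the revenue over menus with at most $L$ SLAs, and let $R_\infty=\sup_LR_L$. For given $\Q$ and $\varphi_0$, our first metric is
\[
\Gamma_L=\sup_{\text{markets}}R_\infty/R_L .
\]

A \emph{ladder} $\D$ is a finite set of delays, called \emph{rungs}, chosen before the market is known. An SLA whose delay is not a rung is \emph{floating}. Let $R(\D,F)$ be the supremum of the revenue over menus with at most $F$ floating SLAs. Prices may depend on the market, and rungs may be left unused. Our second metric is the guarantee
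\[
G(\D,F)=\inf_{\text{markets}}R(\D,F)/R_\infty .
\]

\subsection{From Menus to Plans}

We first eliminate the prices. The proofs of all lemmas are in the appendix.

\begin{definition}
A \emph{plan} with $n$ groups consists of indices $0=i_0<i_1<\dots<i_n\le K$, accepted rates $a_l\in[0,H_{i_l}-H_{i_{l-1}}]$, and delays $\varphi_1\le\dots\le\varphi_n$ in $[\varphi_0,\infty)$. Put
\[
q_l=a_1+\dots+a_l,\qquad r_l=\alpha_{i_l}q_l,\qquad u_l=u(\varphi_l),
\]
with $q_0=r_0=u_{n+1}=0$. The \emph{value} and \emph{size} of the plan are
\begin{equation}\label{eq.VS}
V=\sum_{l=1}^n r_l(u_l-u_{l+1})=\sum_{l=1}^n(r_l-r_{l-1})u_l,\qquad S=\sum_{l=1}^n a_lc(\varphi_l).
\end{equation}
The plan is \emph{increasing} if $0<r_1<\dots<r_n$.
\end{definition}

\begin{lemma}\label{lem.plan}
(i) The revenue of a menu is at most the value of a plan of size at most $m$ whose delays are distinct and belong to the menu.

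(ii) For every plan, menus that use only its delays achieve revenues arbitrarily close to $V/\max\{1,S/m\}$.
\end{lemma}

\begin{lemma}\label{lem.inc}
For every plan of positive value there is an increasing plan with no smaller value and no larger size.
\end{lemma}

To bound $R_\infty$ from above, it therefore suffices to bound the value of an increasing plan of size at most $m$. In such a plan we may drop some last groups and give any nondecreasing delays to the others. The coefficients $r_l-r_{l-1}$ in \eqref{eq.VS} are positive and do not change.

To bound the revenue of a restricted menu, we charge a price $\mu$ per server.

\begin{lemma}\label{lem.dual}
For $\mu\ge0$, let $\pi_\mu(i,\varphi)=H_i\max\{0,\alpha_iu(\varphi)-\mu c(\varphi)\}$. Every plan satisfies
\[
V\le\mu S+\sum_{l=1}^n\pi_\mu(i_l,\varphi_l).
\]
\end{lemma}

\section{Revenue Guarantees}\label{sec.results}

\subsection{Few SLAs}\label{sec.few}

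A short menu can concentrate on a few of the groups served by a long menu. Doing so frees servers, and these servers can pay for a coarse rounding of the delays. This is why $\Gamma_L$ grows more slowly than $\delta=T/L$.

\begin{theorem}\label{thm.few}
(i) For every integer $M\ge1$, with $g=e^{\delta/M}$,
\[
\Gamma_L\le M+\frac{g^2}{g-1}.
\]
(ii) If $\delta\ge1$, then for every $A>1$,
\[
\Gamma_L\ge\frac{(1-1/A)^2\,\delta}{1+\ln\delta+2\ln A}.
\]
Consequently, as $\delta\to\infty$, uniformly in $L$ and $\Q$,
\[
\Gamma_L=\frac{\delta}{\ln\delta}\left(1+O\!\left(\frac{\ln\ln\delta}{\ln\delta}\right)\right).
\]
\end{theorem}

\begin{proof}
(i) Take an increasing plan with value $V$ and size $S\le m$. For $1\le k\le LM$, define the delay $d_k$ by $c(d_k)=e^Tg^{1-k}$. Say that group $l$ has \emph{level} $k$ if
\[
c(d_k)/g<c(\varphi_l)\le c(d_k).
\]
Every group has a level, because $g^{LM}=e^T$.

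For each residue $j$ modulo $M$ we form a new plan. A group of level $k$ receives the delay $d_{k'}$, where $k'$ is the least integer with $k'\ge k$ and $k'\equiv j\pmod M$. The group is dropped if $k'>LM$. The new delays are nondecreasing and take at most $L$ values. Let $V_j$ and $S_j$ be the value and size of this plan.

As $j$ varies, $k'$ takes each of the values $k,\dots,k+M-1$ once. When $k'=k$, the new delay is no longer than the old one. All terms $(r_l-r_{l-1})u_l$ are positive, so $\sum_jV_j\ge V$. Moreover,
\[
\sum_jS_j\le\sum_l a_l\,g\,c(\varphi_l)\,(1+g^{-1}+g^{-2}+\cdots)\le\frac{g^2}{g-1}\,m .
\]
By Lemma~\ref{lem.plan}(ii), $V_j\le R_L(1+S_j/m)$. Summing over $j$ proves (i).

(ii) Let $b=A^2\delta$, $n=\lceil T/\ln b\rceil$ and $\rho_j=e^{-T}b^{j-1}$. Then $b>A$ and $\rho_n<1\le\rho_{n+1}$. Consider the market with $n$ users and
\[
H_i=\rho_i,\qquad\alpha_i=\frac{A^i}{\rho_i},\qquad m=n,\qquad
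u(\varphi)=\max_{1\le j\le n+1}A^{-j}\left(1-\frac{\Q(\varphi)}{A\rho_j}\right).
\]
The weights decrease because $b>A$. Each term in the maximum is convex and strictly decreasing, and the last term is positive. Hence Assumption~\ref{ass} holds.

Serve every user $i$ fully, at the delay where $\Q=\rho_i$. This plan has size at most $n$, and it has $r_i=A^i$ and $u_i\ge A^{-i}(1-1/A)$. Thus $R_\infty\ge n(1-1/A)^2$.

Now take $\mu=1/\delta=A^2/b$ and write $\rho=\Q(\varphi)$. Then $\pi_\mu(i,\varphi)$ is the largest of $0$ and the numbers
\[
A^{i-j}\left(1-\frac{\rho}{A\rho_j}\right)-\frac{\mu\rho_i}{\rho},\qquad1\le j\le n+1.
\]
If $j\ge i$, this number is at most $1$. If $j<i$ and $\rho\ge A\rho_j$, it is negative. If $j<i$ and $\rho<A\rho_j$, it is again negative, since
\[
\mu\rho_i/\rho>\mu b^{i-j}/A=Ab^{i-j-1}\ge A^{i-j}.
\]
So $\pi_\mu\le1$, and Lemmas~\ref{lem.plan}(i) and~\ref{lem.dual} give $R_L\le n/\delta+L$. Since $L\le n(\ln b)/\delta$, we obtain $R_L\le n(1+\ln b)/\delta$. This proves (ii).

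For the last statement take $A=\ln\delta$ and $M=\lceil\delta/(\ln\delta-2\ln\ln\delta)\rceil$. For large $\delta$, this gives $2\le g\le\delta/\ln^2\delta$.
\end{proof}

For moderate $T$, the additive term in Theorem~\ref{thm.few}(i) is significant. The next bound for a single SLA has the same leading term and is useful at practical values of $T$.

\begin{theorem}\label{thm.one}
Let $N_T$ be the solution of $N(1+\ln N)=T$. Then $\Gamma_1\le1+N_T$.
\end{theorem}

\begin{proof}
Take an increasing plan of size $S\le m$, and put $r(q)=\max_j r_j\min\{1,q/q_j\}$ for $q\ge0$. This function is continuous and nondecreasing. It satisfies $r(q_l)=r_l$, because $r_j$ increases and $r_j/q_j$ decreases in $j$. Since $r(q)/q$ is nonincreasing, $dr/r\le dq/q$.

Put $z_0=me^{-T}$, and $z(q)=m\Q(\varphi_l)$ for $q\in(q_{l-1},q_l]$. Then $z$ is nondecreasing. From $q_lc(\varphi_l)\le S\le m$ and the definition of $S$,
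\begin{equation}\label{eq.z}
\max\{q,z_0\}\le z(q)\le m,\qquad\int_0^{q_n}\frac{dq}{z(q)}\le1 .
\end{equation}
Give the single delay $\varphi_l$ to the first $j$ groups, apply Lemma~\ref{lem.plan}(ii), and maximize over $j$. This yields $u_l\,r(m\Q(\varphi_l))\le R_1$. Hence
\[
\frac{V}{R_1}\le\int_0^{q_n}\frac{dr(q)}{r(z(q))}.
\]
The range $q\le z_0$ contributes at most $1$. Let $\nu$ be the measure $dr(q)/r(z(q))$ on $(z_0,q_n]$, and let $N$ be its mass. We may assume $N>0$, and must show that $N(1+\ln N)\le T$.

For $y\in(z_0,m]$, define
\[
x(y)=\sup\big(\{z_0\}\cup\{q\le q_n:z(q)<y\}\big),\qquad P(y)=\nu\{q:q<y\le z(q)\}.
\]
The set defining $P(y)$ lies in $[x(y),y)$, and $r(z(q))\ge r(y)$ on it. So $P(y)\le1-r(x(y))/r(y)$. Insert $1/r(z)=1/r(m)+\int_z^m r(y)^{-2}dr(y)$ in the definition of $N$ and exchange the integrals. Using $r(q_n)=r(m)$, we get
\begin{align*}
N&=1-\frac{r(z_0)}{r(m)}+\int_{z_0}^m\frac{r(x(y))-r(z_0)}{r(y)^2}\,dr(y)
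=\int_{z_0}^m\frac{r(x(y))}{r(y)}\,\frac{dr(y)}{r(y)}\\
&\le\int_{z_0}^m(1-P(y))\,\frac{dy}{y}=T-\int\ln\frac{z(q)}{q}\,d\nu(q).
\end{align*}
Finally, $d\nu\le dr/r\le dq/q$, so \eqref{eq.z} gives $\int(q/z(q))\,d\nu\le1$. By Jensen's inequality, $\int\ln(z(q)/q)\,d\nu\ge N\ln N$.
\end{proof}

\head{An additive utility term.} The two upper bounds above do not use the convexity of $u$. They also extend to utilities $\alpha_iu(\varphi)+w(\varphi)$ with $w\ge0$ nonincreasing. Adding $w(\varphi_l)$ to each price shows that Lemma~\ref{lem.plan} holds with $\sum_la_lw(\varphi_l)$ added to the value. In particular, $R_L$ does not decrease. Offering one delay $\varphi$ to all users gives $w(\varphi)\le R_1(1/H_K+c(\varphi)/m)$. So the added term is at most $2R_1$ when $S\le m$. Both upper bounds grow by at most $2$, and the asymptotic formula of Theorem~\ref{thm.few} is unchanged. The remaining results are for the product form.

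\subsection{A Market-Independent Ladder}\label{sec.ladder}

Under Property~\ref{p2}, we describe a delay by the parameter $t>0$ for which
\[
\varphi=\frac{\kappa}{\sinh^2t},\qquad\text{so that}\qquad f(\varphi):=1+\frac\kappa\varphi=\cosh^2t,\qquad c=f^p .
\]
Let $\tau$ be the parameter of $\varphi_0$. Then $T=2p\ln\cosh\tau$, and so
\begin{equation}\label{eq.tau}
\frac{T}{2p}\le\tau\le\frac{T}{2p}+\ln2 .
\end{equation}
In this parameter, the relative error of a chord of $f$ depends only on its length.

\begin{lemma}\label{lem.chord}
Let $x<y$ be delays whose parameters differ by $s$. Let $\ell$ be the affine function that equals $f$ at $x$ and $y$. Then $\max_{\varphi>0}\ell(\varphi)/f(\varphi)=\cosh^2s$, and the maximum is attained in $(x,y)$. Moreover, $\ell\le f$ outside $(x,y)$, and $\ell\le2f(x)$ on $(0,\infty)$.
\end{lemma}

The convexity of $u$ now lets us spread delays out to neighboring rungs without losing value. The cost is a second-order increase in the number of servers.

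\begin{theorem}\label{thm.ladder}
Assume Property~\ref{p2}, and let $\D_L^*=\{\kappa/\sinh^2(j\tau/L):1\le j\le L\}$. Then
\[
G(\D_L^*,1)\ge\cosh^{-2p}(\tau/L).
\]
In particular, $\Gamma_{L+1}\le\cosh^{2p}(\tau/L)$.
\end{theorem}

\begin{proof}
Put $\chi=\cosh^{2p}(\tau/L)$, and let $\varphi_0=d_1<\dots<d_L$ be the rungs. Let $\hat c$ equal $c$ at the rungs, be affine between consecutive rungs, and be constant after $d_L$. We claim that
\begin{equation}\label{eq.hat}
c\le\hat c\le\chi c .
\end{equation}
The first inequality holds because $c$ is convex and decreasing. Between two consecutive rungs, let $\ell$ be the chord of $f$. The function $\ell^p$ is concave and equals $c$ at both rungs, so $\hat c\le\ell^p\le\chi c$ by Lemma~\ref{lem.chord}. After $d_L$ we have $\hat c=c(d_L)=\chi<\chi c$. This proves \eqref{eq.hat}.

Take an increasing plan with value $V$ and size at most $m$. Then $\hat S:=\sum_la_l\hat c(\varphi_l)\le\chi m$. Replace every delay above $d_L$ by $d_L$. This leaves $\hat S$ unchanged and does not lower the value. If $L=1$, all delays are now on the ladder, and Lemma~\ref{lem.plan}(ii) finishes the proof.

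Otherwise, choose for each $l$ an interval $I_l=[d_j,d_{j+1}]$ that contains $\varphi_l$. Consider the set
\[
\mathcal P=\Big\{x\in I_1\times\dots\times I_n:\ x_1\le\dots\le x_n,\ \ \sum_la_l\hat c(x_l)=\hat S\Big\}.
\]
It is a polytope, because $\hat c$ is affine on each $I_l$, and it contains the current delays. The value $\sum_l(r_l-r_{l-1})u(x_l)$ is convex in $x$, since its coefficients are positive. Hence some vertex $x$ of $\mathcal P$ has value at least $V$.

Suppose that the coordinates of $x$ take two distinct values $y,y'$ that are not rungs. Move all coordinates equal to $y$ by $\epsilon\beta$, and all coordinates equal to $y'$ by $\epsilon\beta'$. The equality in $\mathcal P$ imposes one homogeneous linear condition, which has a solution $(\beta,\beta')\ne(0,0)$. For small $\epsilon$ of either sign, the other constraints remain valid. This is impossible at a vertex.

So $x$ defines a plan with at most one delay off the ladder. By \eqref{eq.hat}, its size is at most $\hat S\le\chi m$. Lemma~\ref{lem.plan}(ii) gives $R(\D_L^*,1)\ge V/\chi$.
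\end{proof}

Next we show that, for long ladders, neither other rungs nor a few more floating SLAs improve this constant. The construction places users in many gaps of the ladder at once.

\begin{theorem}\label{thm.optimal}
Assume Property~\ref{p2} with $p=1$, and fix $\sigma>0$. For each $L$, choose $\varphi_0$ so that $\tau=\sigma L$, and let $\D_L$ be any ladder with $L$ rungs. If $F_L=o(L)$, then
\[
\limsup_{L\to\infty}G(\D_L,F_L)\le\cosh^{-2}\sigma .
\]
\end{theorem}

\begin{proof}
Fix $s\in(0,\sigma)$ and an integer $d\ge3$. Put
\[
\chi=\cosh^2s,\qquad\eta=\frac{\chi}{\cosh^2((d-1)s)}<1,\qquad B=2e^{2s}.
\]
The parameters of the rungs cut $[0,\tau]$ into at most $L+1$ pieces. These pieces contain at least $\tau/s-L-1$ disjoint open intervals of length $s$. Counting from $0$, keep the $d$-th interval, the $2d$-th, and so on. This leaves $n=\Omega(L)$ intervals, at distance at least $(d-1)s$ from $0$ and from each other.

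Let $J_1,\dots,J_n$ be the corresponding intervals of delays, in increasing order. They contain no rung. Let $\ell_j$ be the affine function that equals $c=f$ at the ends of $J_j$. By Lemma~\ref{lem.chord}, $\ell_j\le\chi c$ everywhere, with equality at some $y_j\in J_j$. Consider the market with $n$ users and
\[
H_j=\frac1{c(y_j)},\qquad\alpha_j=\chi^{-j},\qquad m=n,\qquad u=\max\Big\{c,\ \max_j\frac{\ell_j}{\alpha_j}\Big\}.
\]
Assumption~\ref{ass} holds. For $t,t'\ge0$ we have $\cosh t\cosh t'\le\cosh(t+t')\le e^{t'}\cosh t$. The left inequality gives the first bound below. The right inequality and Lemma~\ref{lem.chord} give the second:
\begin{equation}\label{eq.sep}
\alpha_jH_j\le\eta\,\alpha_{j+1}H_{j+1},\qquad H_j\ell_j\le B .
\end{equation}
Serve every user $j$ fully at delay $y_j$. This plan has size at most $n$, and $u(y_j)\ge\chi/(\alpha_jH_j)$. By \eqref{eq.VS} and \eqref{eq.sep}, $R_\infty\ge\chi(1-\eta)n$.

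Now take $\mu=1$. The term $c$ in $u$ contributes nothing to $\pi_1(i,\varphi)$, since $\alpha_i<1$. The term of index $j$ contributes the positive part of $H_i(\chi^{j-i}\ell_j(\varphi)-c(\varphi))$. There are three cases.
\begin{itemize}
\item If $j<i$, it is zero, since $\ell_j\le\chi c$.
\item If $j>i$, it is at most $B\,\alpha_iH_i/(\alpha_jH_j)\le\eta B$.
\item If $j=i$, it is at most $B$, and it is zero at every rung, where $\ell_i\le c$.
\end{itemize}
A plan has at most $n$ groups. Lemmas~\ref{lem.plan}(i) and~\ref{lem.dual} therefore give $R(\D_L,F_L)\le n+n\eta B+F_LB$, and so
\[
G(\D_L,F_L)\le\frac{1+\eta B+F_LB/n}{\chi(1-\eta)} .
\]
Let $L\to\infty$, then $d\to\infty$, and then $s\to\sigma$.
\end{proof}

For $T\ge2$, \eqref{eq.tau} shows that the fraction lost in Theorem~\ref{thm.ladder} is at most $(\tau/L)^2\le2\delta^2$. The floating SLA is necessary for this rate. The next theorem needs only Property~\ref{p1}.

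\begin{theorem}\label{thm.fixed}
Every ladder $\D$ with $L$ rungs satisfies $1-G(\D,0)\ge(1-e^{-\delta})/6$. Some ladder with $L$ rungs satisfies $1-G(\D,0)\le1-e^{-\delta}$.
\end{theorem}

\begin{proof}
For the second statement, take the rungs where $c=e^{j\delta}$, $1\le j\le L$. Round every delay of an increasing plan down to the nearest rung. The value does not fall, and the size grows by a factor at most $e^\delta$. Now apply Lemma~\ref{lem.plan}(ii).

For the first statement, suppose that $\varphi_0\notin\D$. One user with $u(\varphi)=e^{-s\varphi}$, where $s\to\infty$, then shows that $G(\D,0)=0$. So let $\varphi_0\in\D$. The values of $\ln c$ at the rungs cut $(0,T]$ into $L$ intervals. Hence there are $A\le e^T$ and $1\le B\le e^{-\delta}A$ such that no rung has $c\in(B,A)$.

Let $u=c$ where $c\le A$, and $u=2A-A^2\Q$ elsewhere. As a function of $\Q$, this is a hyperbola continued by its tangent, so Assumption~\ref{ass} holds and $u\le c$. No rung has $u\in(B,A)$. Put $U=u(\varphi_0)\le2A$ and $C=(A+B)/2$. For $0<\epsilon<\frac12$, take two users with
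\[
H_1=\epsilon,\qquad\alpha_1=\frac1{2\epsilon},\qquad H_2=\alpha_2=1,\qquad m=C+\epsilon e^T.
\]
Serving user 1 at $\varphi_0$ and user 2 at the delay where $c=C$ gives $R_\infty\ge(U+C)/2$.

Now take a plan on the ladder with size at most $m$. If it omits user 2, its value is at most $U/2$. Otherwise let $v$ be the value of $u$ at the delay of user 2, and let $q\le1$ be the total accepted rate. Since $u\le c$, we have $qv\le m$. Thus
\[
V\le\frac{U-v}{2}+\min\{v,m\}\le\frac{U+B}{2}+\epsilon e^T,
\]
where the second inequality holds both for $v\le B$ and for $v\ge A$. Letting $\epsilon\to0$ gives
\[
1-G(\D,0)\ge\frac{C-B}{U+C}\ge\frac{A-B}{6A}\ge\frac{1-e^{-\delta}}{6}.\qedhere
\]
\end{proof}

\subsection{Many SLAs}

It remains to show that a loss of order $\delta^2$ persists when every delay is fitted to the market.

\begin{theorem}\label{thm.sqrt}
If $D:=T-\ln4>0$, then
\[
\Gamma_L^2\ge\frac{1+D/4}{1+L\tanh(D/(4L))}.
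\]
\end{theorem}

\begin{proof}
Put $E_k=1+k\tanh(D/(4k))$. Take $u=\sqrt c=\Q^{-1/2}$, and $N+1$ users with $H_i=e^{D(i-1)/N}$ and $\alpha_i=H_i^{-1/2}$. Let $\omega(q)=\min\{q,\sqrt q\}$. Define the \emph{energy} of an interval $[x,y]$ as $(\omega(y)-\omega(x))^2/(y-x)$. It equals $y-x$ if $y\le1$, and $\tanh(\frac14\ln(y/x))$ if $x\ge1$.

In any plan, $H_{i_l}\ge\max\{1,q_l\}$, and so $r_l\le\omega(q_l)$. By \eqref{eq.VS} and the Cauchy--Schwarz inequality,
\[
V\le\sum_l\big(\omega(q_l)-\omega(q_{l-1})\big)\sqrt{c(\varphi_l)}\le\sqrt{SE},
\]
where $E$ is the total energy of the nondegenerate intervals $[q_{l-1},q_l]$. Splitting an interval at $1$ does not lower $E$, again by Cauchy--Schwarz. After this split, the intervals in $[0,1]$ contribute at most $1$. If the plan has at most $L$ groups, at most $L$ intervals lie in $[1,e^D]$. Since $\tanh$ is concave and increasing on $[0,\infty)$, we get $E\le E_L$. Thus $R_L\le\sqrt{mE_L}$.

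Let $s_i$ be the slope of the chord of $\omega$ over $[H_{i-1},H_i]$. Then $1=s_1>\dots>s_{N+1}>e^{-D/2}/2=e^{-T/2}$. We may therefore serve every user $i$ fully at the delay where $c=e^Ts_i^2$. Since $\sum_ih_is_i^2=E_N$, this plan has size $e^TE_N$ and value $e^{T/2}E_N$. With $m=e^TE_N$, it gives $R_\infty\ge\sqrt{mE_N}$. Hence $\Gamma_L^2\ge E_N/E_L$, and $E_N\to1+D/4$ as $N\to\infty$.
\end{proof}

\begin{corollary}\label{cor.law}
Assume Property~\ref{p2} and $T\ge2$. For all $L\ge1$, with absolute implied constants,
\[
\Gamma_L-1=\Theta\!\left(\frac{\delta^2}{1+\delta\ln(1+\delta)}\right).
\]
For $0<\epsilon\le\frac12$, the least $L$ such that $R_L\ge(1-\epsilon)R_\infty$ in every market is $\Theta(T/\sqrt\epsilon)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm.few} proves the estimate for $\delta$ above an absolute constant $\delta_0$. For $\delta\le\delta_0$ we must show that $\Gamma_L-1=\Theta(\delta^2)$.

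Since $T\ge2$, we have $0.3\,T\le D\le T$. So $x=D/(4L)$ is bounded and of order $\delta$. Theorem~\ref{thm.sqrt} gives
\begin{equation}\label{eq.low}
\Gamma_L^2-1\ge\frac{L(x-\tanh x)}{1+D/4}=\frac{D}{4+D}\left(1-\frac{\tanh x}{x}\right)=\Omega(\delta^2).
\end{equation}
If $L\ge2$, then $\tau/(L-1)\le3\delta$ by \eqref{eq.tau}. Theorem~\ref{thm.ladder} gives $\Gamma_L\le\cosh^2(3\delta)=1+O(\delta^2)$. If $L=1$, then $2\le\delta\le\delta_0$, and $\Gamma_1$ is bounded by Theorem~\ref{thm.one}. The last statement follows by solving $\Gamma_L-1\le\epsilon/(1-\epsilon)$ for $L$.
\end{proof}

\section{Performance Evaluation}\label{sec.eval}

\subsection{Setup}

We use the setting of \cite[Section 6]{WD}. There $\Q(\varphi)=\varphi/(1+\varphi)$ and $\varphi_0=0.033$, so $T\approx3.444$ and $\tau\approx2.407$. There are 50 users, each with rate 20. The weights are $\alpha_i=1.05^{51-i}$ in the loose case and $\alpha_i=1.028^{51-i}$ in the compact case. The utility function is $u(\varphi)=(0.3+\varphi)^{\beta-1}/(1-\beta)$.

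\subsection{Results}

\head{All markets.} Theorem~\ref{thm.one} gives $\Gamma_1<3.03$. The largest revenue ratio reported in \cite{WD} is $5.99$, so differentiation alone cannot account for it. By Theorem~\ref{thm.ladder}, the six delays of $\D_6^*$, approximately
\[
0.033,\quad0.075,\quad0.175,\quad0.435,\quad1.26,\quad5.89,
\]
together with one floating SLA guarantee over 85\% of $R_\infty$. With eleven rungs the guarantee exceeds 95\%.

\head{The tabulated markets.} Table~\ref{tab} lists the four cases whose solutions are given in \cite{WD}. The on-demand and menu revenues are computed from the prices and rates printed there. Our single SLA has delay $\varphi$ and a price just below $\alpha_iu(\varphi)$. It serves users $1,\dots,i$ fully, which is feasible because $20i\le m\Q(\varphi)$. In these cases, nearly all of the improvement over on-demand service is available without a menu.

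\begin{table}[h]
\centering
\caption{One SLA compared with the menus reported in \cite{WD}}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
(weights, $m$, $\beta$) & On-demand & Reported menu & $(\varphi,i)$ & Single SLA & Single / menu\\ \hline
(loose, 1000, 0.55) & 1272 & 4560 & $(0.4,14)$ & 4443 & 97.4\%\\ \hline
(loose, 2000, 0.55) & 2307 & 5508 & $(0.2,16)$ & 5358 & 97.3\%\\ \hline
(loose, 2000, 0.2) & 1906 & 4022 & $(0.15,13)$ & 3931 & 97.7\%\\ \hline
(compact, 2000, 0.55) & 853 & 2854 & $(1/3,25)$ & 2798 & 98.0\%\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

For product-form convex utilities, the curves of Property~\ref{p2} and $T\ge2$, one number determines the worst-case value of a longer menu up to constant factors. This number is $\delta$, the logarithmic utilization range per SLA. When $\delta$ is small, the optimal order is reached with all delays but one fixed in advance.

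We have not found the leading constant for fitted delays when $\delta\to0$ and $T\to\infty$. By \eqref{eq.low} and Theorem~\ref{thm.ladder}, $(\Gamma_L-1)/\delta^2$ then lies between $1/96-o(1)$ and $1/(4p)+o(1)$. We also leave open whether the quadratic rate holds for utilities with an additive term.

\appendices
\section{}

\begin{proof}[Proof of Lemma~\ref{lem.plan}]
(i) Discard the SLAs that nobody chooses, and number the others by increasing delay. Suppose that $i<j$ and user $j$ buys delay $\varphi'$. Then user $i$ has positive surplus at that SLA, so it buys some delay $\varphi$. Adding the two users' preference inequalities gives $(\alpha_i-\alpha_j)(u(\varphi)-u(\varphi'))\ge0$, and hence $\varphi\le\varphi'$. The buyers of SLA $l$ thus form an interval $i_{l-1}+1,\dots,i_l$. With the accepted rates, these intervals define a plan of size at most $m$.

Treat not buying as option $n+1$, with $\theta_{n+1}=u_{n+1}=0$. User $i_l$ weakly prefers option $l$ to option $l+1$, so $\theta_l-\theta_{l+1}\le\alpha_{i_l}(u_l-u_{l+1})$. The revenue is $\sum_lq_l(\theta_l-\theta_{l+1})\le V$.

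(ii) Merge groups with equal delays, which changes neither $V$ nor $S$. Let $\epsilon>0$ be smaller than $\alpha_K$ and than every gap between weights. Define prices by $\theta_{n+1}=0$ and
\[
\theta_l-\theta_{l+1}=(\alpha_{i_l}-\epsilon)(u_l-u_{l+1}).
\]
User $i$ strictly prefers option $l$ to option $l+1$ if $i\le i_l$, and strictly prefers $l+1$ otherwise. So the users of group $l$ choose SLA $l$, and the users after $i_n$ do not buy. Accept the rates $a_l/\max\{1,S/m\}$ and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.inc}]
Let $l_1<\dots<l_s$ be the indices $l$ with $r_l>\max_{0\le j<l}r_j$. There is at least one, since $V>0$. Put $l_0=0$ and $l_{s+1}=n+1$. For $k=1,\dots,s$, merge the groups $l_{k-1}+1,\dots,l_k$ and give them the delay $\varphi_{l_k}$. Drop the groups after $l_s$.

The new plan is increasing. No delay has become shorter, so the size has not grown. The new value is $\sum_kr_{l_k}(u_{l_k}-u_{l_{k+1}})$. This is at least $V$, because $r_l=0$ for $l<l_1$ and $r_l\le r_{l_k}$ for $l_k\le l<l_{k+1}$.
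\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.dual}]
The weights decrease, so $r_l-r_{l-1}\le\alpha_{i_l}a_l$. Hence $V-\mu S\le\sum_la_l(\alpha_{i_l}u_l-\mu c(\varphi_l))$. The claim follows from $0\le a_l\le H_{i_l}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.chord}]
Rescale the delays so that $\kappa=1$. Then $\ell(\varphi)=1+(x+y-\varphi)/(xy)$, which is at most $1+1/x+1/y\le2f(x)$. Convexity of $f$ gives $\ell\le f$ outside $(x,y)$. With $X=1+x$, $Y=1+y$ and $Z=1+\varphi$,
\[
\frac{\ell(\varphi)}{f(\varphi)}=\frac{(XY-Z)(Z-1)}{xyZ}=\frac{XY+1-Z-XY/Z}{xy}.
\]
This is largest at $Z=\sqrt{XY}\in(X,Y)$, where it equals $(\sqrt{XY}-1)^2/(xy)$. Let $t$ and $t'$ be the parameters of $x$ and $y$. Then $X=\coth^2t$ and $Y=\coth^2t'$, so the maximum is
\[
(\cosh t\cosh t'-\sinh t\sinh t')^2=\cosh^2(t-t').\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{WD} X. Wu and F. De Pellegrini, ``Performance analysis of QoS-differentiated pricing in cloud computing: An analytical approach,'' arXiv:1709.08909, 2017.
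\bibitem{WDC} X. Wu, F. De Pellegrini, and G. Casale, ``Delay and price differentiation in cloud computing: A service model, supporting architectures, and performance,'' arXiv:2007.15314, 2020.
\bibitem{MS} I. McDougall and K. Sankaralingam, ``Pricing time, not just tokens: Latency-aware mechanism design for LLM inference,'' arXiv:2609.40098, 2026.
\bibitem{MR} M. Mussa and S. Rosen, ``Monopoly and product quality,'' \emph{Journal of Economic Theory}, vol.~18, 1978.
\bibitem{AD} E. T. Anderson and J. D. Dana, ``When is price discrimination profitable?'' \emph{Management Science}, vol.~55, 2009.
\bibitem{W89} R. Wilson, ``Efficient and competitive rationing,'' \emph{Econometrica}, vol.~57, 1989.
\bibitem{W93} R. Wilson, \emph{Nonlinear Pricing}. Oxford University Press, 1993.
\bibitem{BYZ} D. Bergemann, E. Yeh, and J. Zhang, ``Nonlinear pricing with finite information,'' \emph{Games and Economic Behavior}, vol.~130, 2021.
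\bibitem{NR} H. Nazerzadeh and R. S. Randhawa, ``Near-optimality of coarse service grades for customer differentiation in queueing systems,'' \emph{Production and Operations Management}, vol.~27, 2018.
\bibitem{My} R. B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, 1981.
\bibitem{HM} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{Journal of the ACM}, vol.~32, 1985.
\bibitem{LMX} Y. Liu, M. Ma, and M. Xiao, ``Two-sided screening in quality-differentiated markets,'' arXiv:2611.06097, 2026.
\bibitem{LM} S. Loertscher and E. V. Muir, ``Monopoly pricing, optimal randomization, and resale,'' \emph{Journal of Political Economy}, vol.~130, 2022.
\bibitem{MaSt} T. L. Magnanti and D. Stratila, ``Separable concave optimization approximately equals piecewise-linear optimization,'' arXiv:1201.3148, 2012.
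\end{thebibliography}

\end{document}
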